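# Rigidity of neural nets among all smooth superpositions

Claude

*Autonomous unpublished manuscript*

## Introduction.

A deep neural net is a recipe for a function. It names certain intermediate quantities and the order in which to form them. One would like to know whether these quantities belong to the function, or only to the recipe. Fefferman [F] proved that two generic nets built from the activation function $\sigma(s)=\tanh(s/2)$ have the same output only if they agree up to relabeling and signs. This leaves open the possibility that the hidden layers are an artifact of the choice of $\sigma$. With other activation functions, one might compute the same map from different quantities, or in fewer layers. We show that no choice of smooth activation functions can do either without adding depth.

A *smooth net* of depth $L$ computes functions of $t\in\mathbb R^{D_0}$ by the rules

$$x^0_j=t_j,\qquad z^\ell_j=\sum_k\omega^\ell_{jk}x^{\ell-1}_k+\theta^\ell_j,\qquad x^\ell_j=g^\ell_j(z^\ell_j),\qquad 1\le\ell\le L. \tag{1}$$

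Each node has its own activation function $g^\ell_j$, which may be any $C^\infty$ function. We call $z^\ell_j$ the *potential* of the node. A net is *sigmoidal* if each activation has the form $a+b\sigma$, with $a$, $b$ polynomials and $b\ne0$. This covers the hyperbolic tangent, the logistic function and SiLU. Our main result is the following.

*Suppose a smooth net of depth at most $L$, with layers of any width, agrees on an open set with a generic sigmoidal net of depth $L$. Then its depth is exactly $L$, and it contains every potential of the sigmoidal net, in the same layer, up to an affine change of scale. If it has no additional nodes, then it has the same weights up to scaling, and the same activation functions up to scaling and the addition of polynomials.*

The generic conditions are explicit. They hold, for instance, if there are at least two inputs, every hidden layer has at least three nodes, and the weights are square roots of distinct primes. The conclusion can fail if we allow continuous activations, or a hidden layer with two nodes, or a competing net of depth $L+1$.

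Our second result concerns a much larger class of formulas, in the spirit of Hilbert's thirteenth problem. We allow arbitrary smooth functions of fewer than $D_0$ variables, and we charge nothing for sums, products and quotients. *The output of a generic sigmoidal net of depth $L$, with hidden layers at least as wide as the input, then requires exactly $\lceil L/2\rceil$ levels of superposition.*

Here is the idea of the proofs. The method of [F] is to continue the output to complex $t$. The function $x^\ell_k$ has a pole along the hypersurface

$$H=\{\exp z^\ell_k=-1\}, \tag{2}$$

and the next layer turns this pole into an essential singularity. We would like to ask which node of the competing net is responsible for the pole. However, that net has no analytic continuation, and the Taylor series of its activations may diverge everywhere.

We therefore continue only the notion of "order of vanishing along $H$". This is a valuation on a field of functions, and valuations make sense for divergent series. The proof rests on two observations.

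(3) If the level sets of a function $v$ cross $H$, then the valuation extends to all functions of $v$, and none of them has a pole on $H$.

(4) The exponential of a function with a pole on $H$ is transcendental over every field to which the valuation has been extended in this way.

The potentials $z^{\ell+1}_j$ have poles on $H$. If one of them is a sum of functions of competing potentials $v$, then (3) shows that $H$ is a level set of some $v$. This suggests an induction downward from the output.

Two substantial points remain. First, $v$ shares only one level set with $z^\ell_k$, and we need it to share them all. Now $\exp z^\ell_k$ is a *product* of functions of potentials in the preceding layer, while $v$ is a *sum* of such functions. By (4), the factors of the product can be varied independently. With three or more factors, this forces $v$ to be a function of $z^\ell_k$ (Section III.C). Second, to go on to the next layer we need $v$ to have the poles of $z_k^\ell$, and a function such as $1/z^\ell_k$ does not. We show that $v$ is affine in $z^\ell_k$ by studying the place where the poles of the preceding layer meet (Section III.D).

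Uniqueness for one hidden layer is due to Sussmann [Su]. Vlačić and Bölcskei [VB] removed the generic hypotheses from [F], and Grohs and Trödler [GT] proved stable recovery from samples. For polynomial and ReLU nets, see [KMMM] and [GM]. These results compare nets with activations of the same kind, and the depth separations in [T] and [Sa] also restrict the activations of the shallower net.

Arbitrary activations go back to Kolmogorov [Km], whose theorem shows that two hidden layers with continuous activations compute every continuous function on a cube. Hecht-Nielsen [H] brought this to neural nets, and Girosi and Poggio [GP] objected that the activations are not smooth. Nets with adjustable smooth activations are now called Kolmogorov–Arnold networks [L]. The classical obstructions to smooth superposition apply to functions satisfying no algebraic differential equation (Ostrowski [O]), or rest on counting (Vitushkin [V]). Neither applies to the output of a sigmoidal net, which is an elementary function. The differential equations in [B] and [FKF] constrain one architecture at a time, whereas we place no bound on width. As far as I know, it was not known that any sigmoidal net requires more than two hidden layers of smooth activations.

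Lemmas II.A.1 and II.A.4 are standard differential algebra [Kc], and the use of valuations to study elementary functions follows Rosenlicht [R]. The elimination in Section III.D refines Abel's method for functional equations (see [PP]).

## I. Statement of the Main Results.

### A. Definitions.

A *smooth net* $\mathcal N$ consists of positive integers $(D_0,\dots,D_L)$ with $L\ge1$, together with real weights $\omega^\ell_{jk}$, real thresholds $\theta^\ell_j$ and functions $g^\ell_j\in C^\infty(\mathbb R)$, for $1\le\ell\le L$, $1\le j\le D_\ell$, $1\le k\le D_{\ell-1}$. We define $z^\ell_j$ and $x^\ell_j$ by formula (1) of the Introduction. The *output* is $(x^L_j)_j$, the *depth* is $L$, and the *size* is $\sum D_\ell$. Objects belonging to a second net $\widetilde{\mathcal N}$ carry tildes.

Connections that skip layers can be written with identity nodes, and activations attached to edges can be written with repeated nodes. Thus residual nets and Kolmogorov–Arnold networks are included. Our results are local, so an activation need only be smooth near the values at which it is used.

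We call $\mathcal N$ *sigmoidal* if each activation has the form

$$g(s)=a(s)+b(s)\,\sigma(s),\qquad \sigma(s)=1-\frac{2}{1+e^s}, \tag{1}$$

with real polynomials $a$ and $b\neq0$, which may depend on the node. We call $\mathcal N$ *generic* if the following hold.

(2) $D_0\ge2$, and $D_\ell\ge3$ for $1\le\ell\le L-1$.

(3) For each $\ell$ and $k$, the numbers $\omega^\ell_{1k},\dots,\omega^\ell_{D_\ell k}$ are linearly independent over $\mathbb Q$. In particular, they are nonzero.

(4) For each $\ell$, no two rows of the matrix $(\omega^\ell_{jk})$ are proportional.

Almost all weights satisfy (3) and (4). The thresholds are unrestricted.

(5) **Definition.** *Fix $r\ge1$ and an open set in $\mathbb R^{D_0}$. The functions of $r$-level $0$ are the rational functions of $t$. A function has $r$-level at most $m+1$ if it is a rational expression in finitely many functions of $r$-level at most $m$ and finitely many functions $g(u_1,\dots,u_r)$, where $g$ is $C^\infty$ and the $u_i$ have $r$-level at most $m$. Denominators are required not to vanish on the open set.*

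### B. The Main Theorems.

(1) **Rigidity Theorem.** *Let $\mathcal N$ be a generic sigmoidal net of depth $L$, and let $\widetilde{\mathcal N}$ be any smooth net of depth $\widetilde L\le L$. Suppose their outputs agree on a nonempty open set $\Omega$. Then $\widetilde L=L$. Moreover, there are a ball $B\subset\Omega$, injections $\gamma_\ell:\{1,\dots,D_\ell\}\to\{1,\dots,\widetilde D_\ell\}$, and real numbers $\alpha^\ell_j\ne0$, $\beta^\ell_j$, such that*

$$\tilde z^\ell_{\gamma_\ell j}=\alpha^\ell_j\,z^\ell_j+\beta^\ell_j\quad\text{on }B,\qquad 1\le\ell\le L,\ 1\le j\le D_\ell. \tag{2}$$

*Suppose also that the size of $\widetilde{\mathcal N}$ is at most that of $\mathcal N$. Then the $\gamma_\ell$ are permutations, and for a suitable $B$ there are real numbers $\lambda^\ell_j\neq0$ and polynomials $p^\ell_j$ such that*

$$\tilde x^\ell_{\gamma_\ell j}=\lambda^\ell_j\,x^\ell_j+p^\ell_j(z^\ell_j)\quad\text{on }B,\qquad \widetilde\omega^\ell_{(\gamma_\ell j)(\gamma_{\ell-1}k)}=\alpha^\ell_j\,\omega^\ell_{jk}/\lambda^{\ell-1}_k . \tag{3}$$

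*Here $\gamma_0$ and $\gamma_L$ are the identity, and $\lambda^0_k=1$.*

If the activations of $\widetilde{\mathcal N}$ are real-analytic on $\mathbb R$, then (2) and (3) extend from $B$ to all inputs.

(4) **Superposition Theorem.** *Let $\mathcal N$ be a sigmoidal net of depth $L$ satisfying* (A.3). *Let $r\ge1$, and suppose the map $t\mapsto(x^{L-1}_k)_k$ has rank greater than $r$ at some point. Then $x^L_1$ has $r$-level at most $\lceil L/2\rceil$, and there is no nonempty open set on which it has smaller $r$-level.*

For $r=1$, every generic net satisfies the rank condition, by (III.A.8) below. If all hidden layers have at least $D_0$ nodes, then almost all weights satisfy it with $r=D_0-1$.

As an illustration, a transformer block consisting of two normalizations, softmax attention and one layer of smooth activations raises the $1$-level by at most four. Hence at least $L/8$ such blocks are needed to compute $x_1^L$, whatever their width and number of heads.

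### C. Limits of the Rigidity Theorem.

(1) If $D_0=1$, a single node computes any smooth function. If continuous activations are allowed, depth three suffices on a cube, by [Km].

(2) Hidden layers with two nodes must be excluded. Put

$$u_\pm=\frac1{e^{p}\pm1}+\frac1{e^{-q}\mp1}.\qquad\text{Then}\qquad \sigma(p+q)=\frac1{2u_-}-\frac1{2u_+}.$$

Each of $u_\pm$ is a function of $p$ plus a function of $q$, and neither is a function of $p+q$. So a hidden $\sigma$-node fed by just two hidden nodes can be replaced locally by nodes with different level sets, at no cost in depth.

(3) We cannot allow $\widetilde L=L+1$. An extra layer can form two partial sums $p$, $q$ of a potential, and then (2) applies.

(4) The polynomials in (B.3) are needed. If $D_1>D_0D_2$, there are numbers $c_k$, not all zero, such that $\sum_k\omega^2_{jk}c_kz^1_k$ is constant for every $j$. We may add $c_ks$ to $g^1_k(s)$ and adjust the thresholds.

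(5) Equality of outputs cannot be replaced by uniform closeness. With a suitable analytic activation, two hidden layers of fixed size approximate every continuous function on a cube [MP].

## II. Continuation without Convergence.

### A. Preliminaries.

Fix a point $t^0$, and let $U$ be the field of fractions of the formal power series ring $\mathbb R[[t-t^0]]$. We identify a smooth function with its Taylor series at $t^0$. This respects the chain rule. A series is *nonconstant* if it is not in $\mathbb R$.

Let $\Delta$ be either $\{\partial_1,\partial_2\}$ or the set of all the $\partial_i=\partial/\partial t_i$. A subring of $U$ is *differential* if it is stable under $\Delta$. We write $M[A]$ for the ring, and $MA$ for the field, generated by $M$ and $A$. For the commutative algebra we use, see [M].

(1) **Lemma.** *Let $X$ be a derivation of a field, and let $M$ be a subfield stable under $X$. Then $M$ and $\ker X$ are linearly disjoint over $F=M\cap\ker X$.*

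PROOF. Otherwise take a shortest relation $\sum m_ia_i=0$, with $m_i\in M$, $m_1=1$, and $a_i\in\ker X$ linearly independent over $F$. Applying $X$ gives a shorter relation. So all $Xm_i=0$, which means $m_i\in F$. This is a contradiction.

Let $V\supset\mathbb Q$ be a discrete valuation ring with parameter $s$ and valuation $\nu$. An element of its field *has a pole* if it lies outside $V$. A derivation $X$ is *transverse* to $V$ if $XV\subset V$ and $Xs$ is a unit. In that case $\nu(Xf)=\nu(f)-1$ whenever $\nu(f)\ne0$. Hence

(2) For $f\neq0$ in the field of $V$, we have $\nu(Xf/f)\ge-1$. If $Xf=0$, then $f$ is a unit of $V$.

(3) **Definition.** *A chart is a regular local differential ring $O$ with $\mathbb R\subset O\subset U$. Parameters for $O$ are a minimal set of generators of its maximal ideal, and the field of $O$ is its field of fractions. A divisor is a chart of dimension one. A vector field on $O$ is a derivation $\sum_{\partial\in\Delta}c_\partial\,\partial$ with all $c_\partial\in O$.*

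A chart stands for the functions regular at some complex point, which may be far from $t^0$. Localizing a chart at the ideal generated by one parameter gives a divisor.

(4) **Lemma.** *Let $\zeta_1,\dots,\zeta_n$ be power series lying in a differential field $M$. Then the $\exp\zeta_j$ are algebraically independent over $M$ in each of the following cases.*

(a) *$M$ is the field of a divisor with a transverse vector field, and $q\cdot\zeta$ has a pole for every $q\in\mathbb Z^n\setminus\{0\}$.*

(b) *$M=M_0(t_1)$ with $\partial_1M_0=0$, and $\partial_1(q\cdot\zeta)$ is a nonzero real number for every such $q$.*

PROOF. Let $X$ be the transverse vector field in case (a), and $\partial_1$ in case (b). Take a shortest relation $\sum_{q\in\mathbb Z^n} c_q\exp(q\cdot\zeta)=0$ over $M$. After dividing by one term, we have $c_0=1$. Applying $X$ shortens the relation, so $Xc_q/c_q=-X(q\cdot\zeta)$ for some $q\ne0$. In case (a), the right side has a pole of order at least two, contrary to (2). In case (b), the left side is a rational function of $t_1$ vanishing at infinity, and the right side is a nonzero constant.

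(5) **Lemma.** *Let $z$ be a nonconstant power series, and let $x=g(z)$ with $g$ as in* (I.A.1). *Suppose a chart contains the field $\mathbb R(z)$ and has $s=1+\exp z$ among its parameters. Then $y=1/x$ is a unit times $s$, and $\partial_iy=c\,\partial_iz$ for a unit $c$ independent of $i$.*

PROOF. We have $y=sw$, where $1/w=(a(z)+b(z))s-2b(z)$ is a unit. Differentiating gives $c=w\exp z+s\,dw/dz$, which is congruent to $-w$ modulo $s$.

### B. The Continuation Lemma.

We first show how to enlarge a chart.

(1) **Lemma.** *Let $O$ be a chart with field $M$, and let $A\subset U$ be a field with $\Delta A\subset O[A]$. Suppose $M$ and $A$ are linearly disjoint over a field $F\subset O\cap A$. Then some localization of $O[A]$ is a chart with the same parameters as $O$. Its field is $MA$.*

PROOF. Let $s_1,\dots,s_n$ be the parameters and $\kappa$ the residue field of $O$. We have $O[A]=O\otimes_FA$. The quotient of this ring by $(s_1,\dots,s_n)$ is $\kappa\otimes_FA$, which is nonzero, and is reduced because the characteristic is zero. Choose a prime $\mathfrak p$ minimal over $(s_1,\dots,s_n)$, and set $O'=O[A]_{\mathfrak p}$. A reduced ring localized at a minimal prime is a field, so the $s_i$ generate the maximal ideal of $O'$. Also, $O'$ is differential, and it is flat over $O$.

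To see that $O'$ is Noetherian, we use the following result [G, Chapter 0, 10.3.1.3]. A directed union of Noetherian local rings is Noetherian if the inclusions are flat and each maximal ideal generates the later ones.

For each finitely generated extension $A_0$ of $F$ inside $A$, localize $O\otimes_FA_0$ at its intersection with $\mathfrak p$. These rings are Noetherian, the inclusions between them are flat, and their union is $O'$. Since $O'$ is faithfully flat over each of them, each has maximal ideal generated by the $s_i$. So $O'$ is Noetherian. Flatness gives $\dim O'\ge n$, and therefore $O'$ is regular with parameters $s_1,\dots,s_n$.

(2) **Continuation Lemma.** *Let $O$ be a divisor with field $M$, and let $X$ be a transverse vector field. Let $A\subset\ker X$ be a subfield of $U$ with $\Delta A\subset O[A]$. Then there is a divisor containing $O$ and $A$, with field $MA$ and with the same parameter as $O$.*

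PROOF. Set $F=M\cap\ker X$. By (A.2), $F\subset O$. The field $FA$ lies in $\ker X$, and the quotient rule gives $\Delta(FA)\subset O[FA]$. By (A.1), $M$ and $FA$ are linearly disjoint over $F$. Now apply (1) to $FA$.

Poles remain poles in the new divisor, and transverse vector fields remain transverse. So we may apply the lemma to several fields $A$ in succession. No independence among these fields is required.

## III. The Poles of a Neural Net.

### A. Preliminaries.

Throughout Section III, $\mathcal N$ is a generic sigmoidal net, and $\widetilde{\mathcal N}$ is a smooth net with the same inputs and the same depth $L$. We do not yet assume that the outputs agree. Fix $t^0$, and let $\Lambda_\ell\subset U$ be the set of nonconstant potentials in layer $\ell$ of *either* net.

We take $\Delta=\{\partial_1,\partial_2\}$, and write

$$\{u,v\}=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v,\qquad \mathcal C=\ker\partial_1\cap\ker\partial_2\subset U .$$

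After a linear change of the coordinates $t$, we may assume the following.

(1) $\partial_1u\ne0$ if $u\in\bigcup\Lambda_\ell$, or if $u$ is a nontrivial integer combination of the $z^1_j$.

(2) If $u,v\in\bigcup\Lambda_\ell$ and $\{u,v\}=0$, then $du\wedge dv=0$ in all $D_0$ variables.

Indeed, the combinations in (1) are nonconstant by (I.A.3). So (1) and (2) exclude only countably many proper algebraic sets of pairs of directions.

For $v\in\bigcup\Lambda_\ell$, we define the field of "functions of $v$" by

$$A(v)=\{a\in U:\{v,a\}=0\}.$$

It contains $\mathcal C$, and it contains $g(v)$ for every smooth $g$. If $\{u,v\}=0$, then $A(u)=A(v)$. For $a\in A(v)$ put $a'=\partial_1a/\partial_1v$. Then

$$\partial_ia=a'\,\partial_iv\quad(i=1,2),\qquad a'\in A(v), \tag{3}$$

where the last assertion follows from $\partial_1\partial_2a=\partial_2\partial_1a$. Note that $a'=0$ exactly when $a\in\mathcal C$. The only property of the deeper layers of $\widetilde{\mathcal N}$ that we need here is

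$$\Lambda_{\ell+1}\subset\sum_{v\in\Lambda_\ell}A(v). \tag{4}$$

Set $E^\ell_j=\exp z^\ell_j$ and $s^\ell_j=1+E^\ell_j$. Let $M_1=\mathcal C(t_1,t_2,E^1_1,\dots,E^1_{D_1})$, and let $M_{\ell+1}$ be the field generated by $M_\ell$ and all the $A(v)$, $v\in\Lambda_\ell$.

The next lemma says that both nets can be followed to a point where every node in layer $\ell$ of $\mathcal N$ has a pole.

(5) **Chart Lemma.** *For $1\le\ell\le L-1$ there is a chart $O_\ell$, with field $M_\ell$ and parameters $s^\ell_1,\dots,s^\ell_{D_\ell}$, having the following properties.*

(6) *Each $z^\ell_j$ is nonconstant, and $O_\ell$ contains $\Lambda_\ell$ and the fields $\mathcal C(z^\ell_j)$.*

(7) *For $v\in\Lambda_\ell$, each bracket $\{v,z^\ell_j\}$ is either zero or a unit.*

(8) *For $i\ne j$, the bracket $\{z^\ell_i,z^\ell_j\}$ is a unit.*

We prove this by induction on $\ell$. By (1) and (II.A.4b), the $E^1_j$ are algebraically independent over $\mathcal C(t_1,t_2)$. Let $O_1$ be the localization of $\mathcal C(t_1,t_2)[E^1_1,\dots,E^1_{D_1}]$ at the ideal generated by the $s^1_j$. The elements of $\Lambda_1$ are affine functions of $t$, so (6) holds and the brackets in (7) are real numbers. Property (8) follows from (2) and (I.A.4). This settles $\ell=1$. The next two sections carry out the inductive step.

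### B. The Divisor of a Node.

Suppose $O_\ell$ has been constructed, with $\ell\le L-1$. We omit the superscript $\ell$, mark objects in layer $\ell+1$ of $\mathcal N$ by hats, and write $\omega_{jk}$ for $\omega^{\ell+1}_{jk}$. Put

$$A_k=A(z_k),\qquad e_{jk}=\exp(\omega_{jk}x_k)\in A_k,\qquad\text{so that}\qquad \hat E_j=\exp(\hat\theta_j)\prod_ke_{jk}. \tag{1}$$

Let $N_k$ be the field generated by $M_\ell$ and those $A(v)$, $v\in\Lambda_\ell$, for which $\{v,z_k\}\ne0$. It is differential by (A.3). By (A.8),

$$M_{\ell+1}=N_kA_k,\qquad A_m\subset N_k\quad\text{for }m\ne k. \tag{2}$$

(3) **Lemma.** *For each $k$ there is a divisor $V_k\supset O_\ell$, with field $N_k$, which contains $A(v)$ for every $v\in\Lambda_\ell$ with $\{v,z_k\}\ne0$. Every $\hat z_j$ has a pole on $V_k$, and so is nonconstant. The elements $e_{jk}$, $1\le j\le D_{\ell+1}$, are algebraically independent over $N_k$.*

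PROOF. Localize $O_\ell$ at $(s_k)$. If $\{v,z_k\}\ne0$, then $\{v,s_k\}=E_k\{v,z_k\}$ is a unit by (A.7). Thus $\{v,\cdot\}$ is a transverse vector field. In view of (A.3), the Continuation Lemma lets us adjoin these fields $A(v)$ one at a time. This gives $V_k$.

By (II.A.5), $x_k$ has a pole on $V_k$, while $x_m\in V_k$ for $m\ne k$. Since $\omega_{jk}\ne0$, each $\hat z_j$ has a pole. The last assertion follows from (II.A.4a) with $\zeta_j=\omega_{jk}x_k$, thanks to (I.A.3).

By (II.A.5), the $y_k=1/x_k$ are also parameters for $O_\ell$, and we have

(4) $\partial_ix_k=-x_k^2\,\partial_iy_k$, and $\{y_k,y_m\}$ is a unit of $O_\ell$ for $k\ne m$.

(5) For $v\in\Lambda_\ell$, at least one of $\{v,y_1\}$, $\{v,y_2\}$ is a unit of $O_\ell$.

Indeed, each bracket in (5) is zero or a unit. If both were zero, then $\{y_1,y_2\}\neq0$ would force $\partial_1v=0$.

From (4) we obtain

$$\{\hat z_i,\hat z_j\}=\sum_{k<m}(\omega_{ik}\omega_{jm}-\omega_{im}\omega_{jk})\,\{y_k,y_m\}\,x_k^2x_m^2 . \tag{6}$$

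This is nonzero for $i\ne j$. To see it, multiply by $\prod y_k^2$. We get a combination of distinct monomials of equal degree in the parameters, and by (I.A.4) at least one coefficient is a unit.

### C. The Inductive Step.

We keep the notation of Section B, assume $\ell+1\le L-1$, and construct $O_{\ell+1}$. By (II.A.1), $N_k$ and $A_k$ are linearly disjoint over $F_k=N_k\cap A_k$.

Write $\hat E_j=e_{j1}p_j$. By (B.1) and (B.2), $p_j\in N_1$. So the $\hat E_j$ are algebraically independent over $N_1$, by (B.3). Let $O$ be the localization of $N_1[\hat E_1,\dots,\hat E_{D_{\ell+1}}]$ at the ideal generated by the $\hat s_j$. Since $\hat z_j\in M_\ell\subset N_1$, this is a chart. Its residue field is $N_1$, and the residue of $e_{j1}$ is $-1/p_j$.

Now $p_j/e_{j2}\in N_2$. By (B.3) again, the $p_j$ are algebraically independent over $N_2$, hence over $F_1\subset A_1\subset N_2$. So every nonzero polynomial in the $e_{j1}$ over $F_1$ is a unit of $O$. That is, $O$ contains the field $F=F_1(e_{11},e_{21},\dots)$.

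By transitivity of linear disjointness, the field $N_1F$ of $O$ is linearly disjoint from $A_1$ over $F$. Lemma II.B.1 therefore gives a chart $O_{\ell+1}$ with field $M_{\ell+1}$ and parameters $\hat s_j$. It is a localization of $N_1[A_1]$. In particular it contains $M_\ell$ and every $A(v)$, $v\in\Lambda_\ell$. With (A.4) and (B.3), this gives (A.6) for $\ell+1$.

(1) **Lemma.** *Every element of $\sum_{v\in\Lambda_\ell}M_\ell[A(v)]$ is either zero or a unit of $O_{\ell+1}$.*

PROOF. For $k=1,2,3$, extend the $e_{jk}$ to a transcendence basis of $A_k$ over $F_k$. Let $\delta_{jk}$ be the derivation $e_{jk}\,\partial/\partial e_{jk}$ of $A_k$ with respect to this basis. Since $N_k[A_k]=N_k\otimes_{F_k}A_k$, it extends to a derivation of $M_{\ell+1}$ that kills $N_k$.

Each $\delta_{jk}$ maps $M_\ell$ and every $A(v)$, $v\in\Lambda_\ell$, into itself. Hence it preserves $N_1[A_1]$ and its localization $O_{\ell+1}$. By (B.1),

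$$\delta_{jk}\hat s_j=\hat E_j,\qquad \delta_{jk}\hat s_i=0\quad\text{for }i\ne j. \tag{2}$$

Let $\mathfrak m$ be the maximal ideal of $O_{\ell+1}$. We need two facts.

(3) Fix $k$. If $f\in\mathfrak m$ and $\delta_{jk}f=0$ for all $j$, then $f=0$.

(4) If $f\in M_{\ell+1}$ and $\delta_{j1}^2f=0$, then $\delta_{j1}f=0$.

For (3), consider the derivation $\sum_j(\hat s_j/\hat E_j)\delta_{jk}$. It maps $O_{\ell+1}$ into $\mathfrak m$ and fixes each parameter. So it acts on $\mathfrak m^a/\mathfrak m^{a+1}$ as multiplication by $a$. Since it kills $f$, we get $f\in\bigcap_a\mathfrak m^a=0$.

For (4), put $e=e_{j1}$ and $K=\ker\delta_{j1}$. Then $e$ is transcendental over $K$, and $M_{\ell+1}$ is algebraic over $K(e)$. Suppose $\delta_{j1}f=c\in K$. The normalized trace of $f$ to $K(e)$ is a rational function of $e$ with derivative $c/e$. This forces $c=0$.

Now let $J$ be an element of the sum in (1), and suppose $J\in\mathfrak m$. Write

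$$J=J_0+J_1+J_2+J_3,\qquad J_0\in N_1\cap N_2\cap N_3,\qquad J_k\in M_\ell[A_k]\quad(k=1,2,3).$$

By (2), the derivations $\delta_{j1}-\delta_{j2}$ and $\delta_{j1}-\delta_{j3}$ kill the parameters, so they preserve $\mathfrak m$. Using (B.2), we find

$$(\delta_{j1}-\delta_{j2})(\delta_{j1}-\delta_{j3})J=(\delta_{j1}-\delta_{j2})(\delta_{j1}J_1-\delta_{j3}J_3)=\delta_{j1}^2J_1 .$$

Thus $\delta_{j1}^2J_1$ lies in $\mathfrak m$. It also lies in $M_\ell[A_1]\subset N_2$, so it vanishes by (3) with $k=2$. By (4), $\delta_{j1}J=\delta_{j1}J_1=0$ for every $j$. Now (3) with $k=1$ gives $J=0$, which proves (1).

Let $u\in\Lambda_{\ell+1}$, and write $u=\sum a_v$ as in (A.4). Then $\{u,\hat z_j\}=\sum a_v'\,\{v,\hat z_j\}$, and $\{v,\hat z_j\}\in M_\ell$. So (1) gives (A.7) for $\ell+1$. Since (B.6) is nonzero, (A.8) follows. This proves the Chart Lemma. In particular, Section B applies to every $\ell\le L-1$.

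### D. The Additivity Lemma.

Fix $1\le\ell\le L-1$. Write $O=O_\ell$, $M=M_\ell$ and $n=D_\ell\ge3$. Let

$$z=\theta+\sum_{k=1}^n\omega_kx_k$$

be a potential in layer $\ell+1$ of $\mathcal N$, and let $\Gamma$ be the set of the other potentials of $\mathcal N$ in that layer.

(1) **Additivity Lemma.** *Let $u\in A(z)$.*

(a) *If $u\in\sum_{v\in\Lambda_\ell\cup\Gamma}A(v)$, then $u\in\mathcal C[z]$.*

(b) *If $u\in\sum_{v\in\Lambda_\ell}A(v)$, then $u=\alpha z+\beta$ with $\alpha,\beta\in\mathcal C$.*

We first determine the functions of $z$ that lie in $M$.

(2) **Lemma.** $M\cap A(z)=\mathcal C(z)$.

PROOF. Let $O'$ be the localization of $O$ at $(y_1,y_2)$, with residue field $\kappa'$. Then $h=z-\omega_1x_1-\omega_2x_2$ lies in $O'$, and

$$z=\frac{\varepsilon}{y_1y_2},\qquad \varepsilon=\omega_1y_2+\omega_2y_1+hy_1y_2 .$$

Since $\varepsilon$ and $y_1y_2$ are coprime in the factorial ring $O'$, we have $O'[z]=O'[Z]/(y_1y_2Z-\varepsilon)$. Modulo $y_1$, this ring becomes $\kappa'[Z]$. So its localization $V$ at $(y_1)$ is a discrete valuation ring with field $M$, parameter $y_1$ and residue field $\kappa'(Z)$. Here $Z$ is the residue of $z$.

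The elements $y_1x_k$ lie in $V$. Their residues are $1$ for $k=1$, $-\omega_1/\omega_2$ for $k=2$, and $0$ for $k\ge3$. The derivation

$$X=y_1^2\{z,\cdot\}=-\sum_k\omega_k(y_1x_k)^2\{y_k,\cdot\}$$

maps $O'$ into $V$ and kills $z$, so it preserves $V$. Moreover, $Xy_1$ is congruent to $-(\omega_1^2/\omega_2)\{y_2,y_1\}$, which is a unit by (B.4). Thus $X$ is transverse. By (II.A.2), the field $F=M\cap A(z)$ lies in $V$, and so embeds in $\kappa'(Z)$.

Next, the derivation

$$Y=\frac{\{y_1,\cdot\}}{\{y_1,z\}}=-\frac{y_1^2}{Xy_1}\,\{y_1,\cdot\}$$

maps $O'$ into $y_1^2V$, kills $y_1$, and sends $z$ to $1$. It therefore preserves $V$ and induces $d/dZ$ on $\kappa'(Z)$. On $F$ it is the map $a\mapsto a'$, with kernel $\mathcal C$. By (II.A.1), the image of $F$ is linearly disjoint from $\kappa'$ over $\mathcal C$.

Let $a\in F$. Its residue is a rational function of $Z$, so the residues of the elements $z^i$ and $z^ia$, $i\ge0$, are linearly dependent over $\kappa'$. Hence these elements are linearly dependent over $\mathcal C$. Since $z$ is transcendental over $\mathcal C$, we get $a\in\mathcal C(z)$. The reverse inclusion is clear.

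PROOF OF THE ADDITIVITY LEMMA. We proceed in three steps.

*STEP* 1: *Eliminating the unknown functions.* Let $R=O[x_1,\dots,x_n]$, and let $R_d$ be the $O$-span of the monomials in the $x_k$ of degree at most $d$. By (B.4), $\partial_iR_d\subset R_{d+1}$. Put $X_v=\{v,\cdot\}$. Set $w_v=1$ for $v\in\Lambda_\ell$, and $w_v=3$ for $v\in\Gamma$. Then $X_vR_d\subset R_{d+w_v}$. By a *$v$-operator* we mean an operator

$$Q=X_v^r+\sum_{i<r}q_iX_v^i,\qquad q_i\in R_{(r-i)w_v}.$$

We claim the following.

(3) Any finite list $b$ of elements of $R$ is killed by some $v$-operator. If $v\in\Lambda_\ell$ and the elements lie in $O$, we may take all $q_i\in O$.

For the second assertion, the $O$-module generated by the vectors $X_v^ib$ is finitely generated, since $O$ is Noetherian. So some $X_v^rb$ is a combination of its predecessors. For the first, suppose the entries of $b$ lie in $R_d$. Apply the same argument to the vectors $T^{d+iw_v}X_v^ib$ over the Noetherian graded ring $\bigoplus_mR_mT^m=O[T,x_1T,\dots,x_nT]$, and take homogeneous components. This proves (3).

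List the elements $v$ of $\Lambda_\ell$, followed by those of $\Gamma$. Starting from the identity, we build a product of $v$-operators, one for each $v$. Suppose the product $P$ formed so far kills the earlier fields $A(v)$. For the next $v$, and for $a\in A(v)$, formula (A.3) gives $Pa=\sum_ib_ia^{(i)}$ with $b_i\in R$ independent of $a$. While $v$ is still in $\Lambda_\ell$, the $b_i$ lie in $O$. Choose $Q$ by (3) to kill the $b_i$. Since $X_v$ kills each $a^{(i)}$, we get $QPa=0$. Replace $P$ by $QP$.

Let $P_0$ be the product obtained when $\Lambda_\ell$ is exhausted. It has coefficients in $O$, and it kills $A(v)$ for $v\in\Lambda_\ell$. Let $P$ be the final product, which kills $A(v)$ for $v\in\Lambda_\ell\cup\Gamma$. Write $r_v$ for the order of the factor belonging to $v$, and put $r=\sum r_v$, $W=\sum r_vw_v$.

*STEP* 2: *Proof of* (a). Derivatives of $u$ are now taken with respect to $z$. We have

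$$X_v(c\,u^{(i)})=(X_vc)\,u^{(i)}+c\,\{v,z\}\,u^{(i+1)},\qquad \{v,z\}\in R_{w_v+1}.$$

Repeated use of this formula gives

$$0=Pu=\sum_{i=0}^rc_i\,u^{(i)},\qquad c_i\in R_{W+i},\qquad c_r=\prod_v\{v,z\}^{r_v}. \tag{4}$$

It suffices to show that $u^{(r)}=0$. Suppose not. By (2) and (II.A.1), $M$ and $A(z)$ are linearly disjoint over $\mathcal C(z)$. So we may replace the $u^{(i)}$ in (4) by their images under a $\mathcal C(z)$-linear map $A(z)\to\mathcal C(z)$ that sends $u^{(r)}$ to $1$. Clearing denominators, we obtain

$$\sum_{i=0}^rf_i(z)\,c_i=0,\qquad f_i\in\mathcal C[Z],\quad f_r\ne0. \tag{5}$$

We test (5) along an arc on which $z$ is constant and all the $x_k$ tend to infinity. Let $\kappa$ be the residue field of $O$, and denote residues by bars. By Cohen's structure theorem, the completion of $O$ is $\kappa[[y_1,\dots,y_n]]$, with a coefficient field containing $\mathcal C$. Choose $\tau\in\mathbb R$ with $f_r(\tau)\ne0$. Let $\eta\in\mathbb R^n$ have nonzero entries and satisfy

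$$\sum_k\omega_k\eta_k=0. \tag{6}$$

Let $\xi$ be an indeterminate. Substitute for the $y_k$ the power series in $\xi$ determined by

$$x_k=\eta_k/\xi\quad(k<n),\qquad x_n=\eta_n/\xi+(\tau-\theta)/\omega_n .$$

This defines a $\mathcal C$-algebra homomorphism $\Phi:R\to\kappa((\xi))$, with $\Phi(z)=\tau$ and $\Phi(R_d)\subset\xi^{-d}\kappa[[\xi]]$.

The coefficient of $\xi^{-w_v-1}$ in $\Phi(\{v,z\})$ is a polynomial $G_v(\eta)$. We check that it does not vanish identically on the hyperplane (6). For $k\neq m$, evaluate it at the point with $\eta_k=1/\omega_k$, $\eta_m=-1/\omega_m$ and all other entries zero.

*CASE* 1: $v\in\Lambda_\ell$. Then $G_v(\eta)=-\sum_k\omega_k\overline{\{v,y_k\}}\,\eta_k^2$. Its value at the test point is $-(\mu_k+\mu_m)$, where $\mu_k=\overline{\{v,y_k\}}/\omega_k$. Since $n\ge3$, these values can all vanish only if every $\mu_k=0$. That would contradict (B.5).

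*CASE* 2: $v\in\Gamma$. Then $G_v$ is read off from (B.6), and only the term indexed by $k,m$ survives at the test point. By (I.A.4) and (B.4), it is nonzero for some $k,m$.

We may therefore choose $\eta$ satisfying (6), with all entries nonzero and all $G_v(\eta)\ne0$. By (4), $\Phi(c_r)$ then has a pole of order exactly $W+r$, while $\Phi(c_i)$ has a pole of order at most $W+i$. Applying $\Phi$ to (5) gives a contradiction. This proves (a).

*STEP* 3: *Proof of* (b). By (a), $u$ is a polynomial in $z$ over $\mathcal C$. Suppose its degree $e$ is at least two.

To an element $\sum_{|\mu|\le d}o_\mu x^\mu$ of $R_d$, assign its *top part* $\sum_{|\mu|=d}\bar o_\mu x^\mu\in\kappa[x_1,\dots,x_n]$. This is well defined, being the part of degree $-d$ in the expansion in powers of the $y_k$. For $v\in\Lambda_\ell$, the map $X_v:R_d\to R_{d+1}$ acts on top parts as

$$\bar X_v=-\sum_k\overline{\{v,y_k\}}\;x_k^2\,\frac{\partial}{\partial x_k}.$$

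Since $P_0$ has coefficients in $O$, its terms of lower order do not affect the top part. Thus $P_0u=0$ gives

$$\Big(\prod_{v\in\Lambda_\ell}\bar X_v^{\,r_v}\Big)\Big(\sum_k\omega_kx_k\Big)^e=0. \tag{7}$$

The $\bar X_v$ preserve the ideal $(x_3,\dots,x_n)$, so we may set those variables equal to zero. They then preserve both summands of

$$\kappa[x_1,x_2]=(\kappa[x_1]+\kappa[x_2])\oplus x_1x_2\,\kappa[x_1,x_2].$$

Each $\bar X_v$ is injective on the second summand. Indeed, by (B.5) we have $\overline{\{v,y_k\}}\ne0$ for $k=1$ or $k=2$, and then $\bar X_v$ raises the degree in $x_k$ by exactly one. But $(\omega_1x_1+\omega_2x_2)^e$ has a nonzero component in that summand. This contradicts (7), and the Additivity Lemma is proved.

## IV. Proofs of the Main Theorems.

### A. Recovering the Potentials.

Let $\mathcal N$, $\widetilde{\mathcal N}$ be as in the Rigidity Theorem. If $\widetilde L<L$, append to $\widetilde{\mathcal N}$ layers with identity weight matrices, zero thresholds and identity activations, until its depth is $L$. Fix $t^0\in\Omega$, and use the notation of Section III.

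(1) **Lemma.** *If $u\in\Lambda_\ell$ and $\{u,z^\ell_j\}=0$, then $u=\alpha z^\ell_j+\beta$ with $\alpha,\beta$ real and $\alpha\ne0$.*

PROOF. Write $z=z^\ell_j$. By (III.A.2), $du\wedge dz=0$. This settles the case $\ell=1$, where $u$ and $z$ are affine.

For $\ell\ge2$, (III.A.4) and the Additivity Lemma give $u=\alpha z+\beta$ with $\alpha,\beta\in\mathcal C$. Here $\alpha=\partial_1u/\partial_1z\neq0$. Since $du\wedge dz=0$, we have $\partial_iu=\alpha\,\partial_iz$ for every $i\le D_0$, and therefore $z\,\partial_i\alpha+\partial_i\beta=0$. Now $\partial_i\alpha$ and $\partial_i\beta$ lie in $\mathcal C$, while $z$ does not. So all partial derivatives of $\alpha$ and $\beta$ vanish, and $\alpha$, $\beta$ are real.

(2) **Lemma.** *For each $\ell$ and $j$, some potential in layer $\ell$ of $\widetilde{\mathcal N}$ has the same Taylor series at $t^0$ as $\alpha z^\ell_j+\beta$, for some real $\alpha\ne0$ and $\beta$. For $\ell=L$ we may take $\tilde z^L_j$.*

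PROOF. We use downward induction on $\ell$. The outputs agree, so $\tilde g^L_j(\tilde z^L_j)=g^L_j(z^L_j)$, and the right side is nonconstant. Hence $\tilde z^L_j\in\Lambda_L$ and $\{\tilde z^L_j,z^L_j\}=0$. So (1) applies.

Suppose the lemma holds in layer $\ell+1$, and let $u=\alpha z^{\ell+1}_1+\beta$ be a potential of $\widetilde{\mathcal N}$ in that layer. Fix $k\le D_\ell$. By (III.B.3), $u\notin V_k$. Since $u$ is an affine combination of the $\tilde x^\ell_i$, some $\tilde x^\ell_i$ lies outside $V_k$. Its potential $v$ is then nonconstant, and $A(v)\not\subset V_k$. By (III.B.3) again, $\{v,z^\ell_k\}=0$. Now (1) completes the induction.

By (III.A.8), distinct nodes in a hidden layer of $\mathcal N$ are matched with distinct nodes of $\widetilde{\mathcal N}$. So each $t^0\in\Omega$ yields a system of injections $(\gamma_\ell)$, with $\gamma_L$ the identity.

We now pass from Taylor series to functions. The $z^\ell_j$ are analytic and nonconstant, so after shrinking $\Omega$ their gradients vanish nowhere. There are only finitely many systems $(\gamma_\ell)$. Hence one system works for a set of points $t^0$ that is dense in some ball $B$.

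Fix $\ell$ and $j$. Put $z=z^\ell_j$, $u=\tilde z^\ell_{\gamma_\ell j}$ and $\alpha(t)=\nabla u\cdot\nabla z/|\nabla z|^2$. On our dense set, (2) gives

$$\nabla u=\alpha\nabla z,\qquad\nabla\alpha=0,\qquad\alpha\ne0 .$$

By continuity, the two equations hold throughout $B$. So $\alpha$ is a nonzero constant, and (I.B.2) follows.

If we had appended any layers, then $\tilde z^L_1$ would equal $g^L_1(z^L_1)$. This contradicts (I.B.2), since $g^L_1$ is not affine on any interval. Therefore $\widetilde L=L$.

### B. Recovering the Weights and Activations.

Suppose now that the size of $\widetilde{\mathcal N}$ is at most that of $\mathcal N$. Then the $\gamma_\ell$ are permutations, and we relabel the nodes to make them the identity. For $\ell=1$, (I.B.2) gives $\widetilde\omega^1_{jk}=\alpha^1_j\omega^1_{jk}$. For the output nodes we take $\lambda^L_j=1$ and $p^L_j=0$.

Fix $1\le\ell\le L-1$, and define

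$$h_{jk}(s)=\widetilde\omega^{\ell+1}_{jk}\,\tilde g^\ell_k(\alpha^\ell_ks+\beta^\ell_k)-\alpha^{\ell+1}_j\omega^{\ell+1}_{jk}\,g^\ell_k(s). \tag{1}$$

By (I.B.2), $\sum_kh_{jk}(z^\ell_k)$ is constant on $B$. So at each $t^0\in B$,

$$h_{jk}(z^\ell_k)\in\sum_{m\ne k}A(z^\ell_m).$$

It follows that $h_{jk}^{(r)}(z^\ell_k(t^0))=0$ for some $r$. For $\ell\ge2$ this is part (a) of the Additivity Lemma. For $\ell=1$, apply the product of the commuting constant vector fields $\{z^1_m,\cdot\}$, $m\ne k$.

By Baire's theorem, we can shrink $B$ so that each $h_{jk}$ is a polynomial on the interval $z^\ell_k(B)$. The function $g^\ell_k$ is not a polynomial on any interval. Hence (1) shows that $\widetilde\omega^{\ell+1}_{jk}\ne0$, and that $\tilde x^\ell_k$ differs from $\lambda x^\ell_k$ by a polynomial in $z^\ell_k$, where

$$\lambda=\alpha^{\ell+1}_j\omega^{\ell+1}_{jk}/\widetilde\omega^{\ell+1}_{jk}.$$

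For the same reason, $\lambda$ cannot depend on $j$. Taking $\lambda^\ell_k=\lambda$ gives (I.B.3). This completes the proof of the Rigidity Theorem.

### C. Proof of the Superposition Theorem.

We begin with the upper bound. The $z^1_j$ have level $0$. Suppose the $z^\ell_k$ have level at most $m$. The functions $x^\ell_k$ and $\exp(\omega^{\ell+1}_{jk}x^\ell_k)$ are smooth functions of $z^\ell_k$ alone, so they have level at most $m+1$. The functions $z^{\ell+1}_j$, $\exp z^{\ell+1}_j$, $x^{\ell+1}_j$ and $z^{\ell+2}_j$ are rational in these. By induction, $x^{2m-1}_j$ and $x^{2m}_j$ have level at most $m$.

For the lower bound, suppose $x^L_1$ has $r$-level at most $\bar m$ near a point $t^0$, and fix a formula that shows this. We now let $\Delta$ consist of all the $\partial_i$. To each term $g(u_1,\dots,u_r)$ of the formula, associate the field generated over $\mathbb R$ by $g$ and all its partial derivatives, evaluated at $(u_1,\dots,u_r)$. Put $K_0=\mathbb R(t)$. Let $K_{m+1}$ be generated by $K_m$ and the fields associated with the terms introduced at level $m+1$. The arguments of those terms lie in $K_m$. Each $K_m$ is differential, and $x^L_1\in K_{\bar m}$.

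Let $T_\ell$ be the field generated over $\mathbb R(t)$ by the $E^i_j=\exp z^i_j$ with $i\le\ell$. It is differential, and it contains the $x^\ell_j$ and $z^{\ell+1}_j$. Consider the statement

$I(m,\ell)$: The $z^\ell_j$ are nonconstant, and the $E^\ell_j$, $1\le j\le D_\ell$, are algebraically independent over $K_mT_{\ell-1}$.

Statement $I(0,1)$ follows from (I.A.3) and (II.A.4b).

When $I(m,\ell)$ holds, let $O(m,\ell,k)$ be the localization of $K_mT_{\ell-1}[E^\ell_1,\dots,E^\ell_{D_\ell}]$ at $(1+E^\ell_k)$. This is a divisor with field $K_mT_\ell$. Any $\partial_i$ with $\partial_iz^\ell_k\ne0$ is transverse to it. By (II.A.5), $x^\ell_k$ has a pole on this divisor, and the other $x^\ell_j$ do not. So by (I.A.3), every nontrivial integer combination of the $z^{\ell+1}_j$ has a pole. From (II.A.4a) we conclude

(1) $I(m,\ell)$ implies $I(m,\ell+1)$, for $\ell+1\le L$.

(2) **Lemma.** *$I(m,\ell)$ implies $I(m+1,\ell+2)$, for $\ell+2\le L$.*

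PROOF. By (1), the divisor $O=O(m,\ell+1,1)$ is defined. Let $g(u_1,\dots,u_r)$ be a term introduced at level $m+1$, with associated field $A$.

The derivations $X=\sum c_i\partial_i$ with $c_i\in K_m$ that kill $u_1,\dots,u_r$ form a space of dimension at least $D_0-r$. On the other hand, the $x^{L-1}_j$ are functions of the $z^\ell_k$. By our hypothesis and analyticity, the Jacobian of $(z^\ell_k)_k$ has rank greater than $r$ over $U$. Hence one of these derivations satisfies $Xz^\ell_k\ne0$ for some $k$.

This $X$ is transverse to $O(m,\ell,k)$, on which $z^{\ell+1}_1$ has a pole. So $Xz^{\ell+1}_1\ne0$ by (II.A.2). Since $Xz^{\ell+1}_1$ lies in the field $K_mT_\ell\subset O$, it is a unit of $O$. Thus $X$ is transverse to $O$ as well. The chain rule gives $A\subset\ker X$ and $\Delta A\subset K_m[A]\subset O[A]$.

The Continuation Lemma now lets us adjoin all these fields $A$ to $O$. We obtain a divisor with field $K_{m+1}T_{\ell+1}$, on which every nontrivial integer combination of the $z^{\ell+2}_j$ still has a pole. By (II.A.4a), $I(m+1,\ell+2)$ holds.

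Suppose that $2\bar m+1\le L$. Starting from $I(0,1)$, Lemma (2) gives $I(\bar m,2\bar m+1)$, and then (1) gives $I(\bar m,L)$. But $x^L_1\in K_{\bar m}$ and $z^L_1\in T_{L-1}$, so formula (I.A.1) shows that $E^L_1\in K_{\bar m}T_{L-1}$. This contradicts $I(\bar m,L)$. Hence $2\bar m\ge L$, and the Superposition Theorem is proved.
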